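# The minimum number of objectives of a mixed-integer linear program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how many objectives a multi-objective mixed-integer linear program with rational data needs when auxiliary variables are allowed. We give a polynomial-time algorithm that turns any such program into one with three objectives whose efficient set projects exactly onto the original efficient set. If the original efficient set is known to be bounded, two objectives suffice. Neither number can be lowered. We also characterize the sets that are projections of efficient sets, and those for which two objectives are enough. Finally, for some unbounded sets that can be represented with two objectives, a third objective reduces the size exponentially.

**Keywords:** objective reduction; efficient set; mixed-integer programming; representability; cone

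**MSC Subject Classification:** 90C29, 90C11

## 1 Introduction

A multi-objective mixed-integer linear program asks to maximize several linear functions over those points of a polyhedron that are integral in prescribed coordinates. A feasible point is efficient if no objective can be improved without worsening another. A representation of a set $S$ is such a program, possibly with more variables, whose efficient set projects onto $S$. All data in this paper are rational. Section 2 makes these notions precise.

Gal and Leberling [1] showed that an objective can be deleted if it is a conic combination of the others; see also [2]. Mayer and von der Warth [3] compute a minimum cardinality generator of a cone in polynomial time, which gives the smallest system of objectives that generates the same cone. For continuous programs, changing the ordering cone reduces the number of objectives to the rank of the objective matrix [4], and one further objective leads back to the componentwise order [5]. Karzand [6] studies the least number of linear objectives that preserve the efficient set of a fixed feasible set, and shows that it can be arbitrarily large. We know of no earlier reduction of general mixed-integer programs to a constant number of objectives.

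We prove that every efficient set has a representation with three objectives, and with two if it is bounded (Theorems 14 and 16). The representation can be written down in polynomial time (Algorithm 26). Its integer variables are two copies of the original ones and three new ones. For bounded pure integer programs, one could encode a whole solution in the digits of one objective value. This is not available in general, since efficient sets can be high-dimensional, non-closed and unbounded in many directions.

We then characterize the minimum number of objectives for every set (Theorem 23). For one objective the answer is the theorem of Jeroslow and Lowe [7], and we settle all other cases. As a consequence, we describe exactly the sets representable by mixed-integer bilevel programs, which were characterized up to topological closure in [8]. The minimum cannot always be attained in polynomial size (Theorem 27).

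Several ingredients come from earlier work. We use Benson's efficiency test [9] and the decomposition argument of Cook, Gerards, Schrijver and Tardos [10]. The cone in Definition 11 is a homogeneous relative of Murty's parametric programs with exponentially many breakpoints [11]. The closest construction we know is due to Sugishita and Carvalho [12], who decode many bits from one parameter to prove that bilevel linear programming with one leader variable is NP-hard.

One application is optimization over the efficient set: any function of the original variables can be optimized over the efficient set of the new program instead. The projection is not injective, however, and the new program has large coefficients and can have many more nondominated points. We therefore make no claim of faster solution methods.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $A_i$ for row $i$ of a matrix $A$. Inequalities between vectors are componentwise. The sign of a number is $+1$, $0$ or $-1$.

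**Definition 1** (Program, Efficient set): A mixed-integer set is a set
$$X=\{x\in\mathbb R^n \mid Ax\le b,\ x_J\in\mathbb Z^J\}$$
with $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $J\subseteq[n]$. A program with $k$ objectives is a pair $(X,C)$ with $C\in\mathbb Q^{k\times n}$. We assume $m,n,k\ge1$. A point $x'$ dominates $x$ if $Cx'\ge Cx$ and $Cx'\ne Cx$. The efficient set $\mathrm{Eff}(X,C)$ consists of the points of $X$ that no point of $X$ dominates.

**Definition 2** (Representation, Minimum representation): A program $(Y,D)$ is a representation of $S\subseteq\mathbb R^n$ if $S=\pi(\mathrm{Eff}(Y,D))$, where $\pi$ is the projection onto $n$ of the coordinates. It is a minimum representation if no representation of $S$ has fewer objectives.

**Remark 3**: If $(X,C)$ represents $S$, then every representation of $\mathrm{Eff}(X,C)$ represents $S$. Adding or deleting a constant objective does not change the efficient set.

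All our size bounds come from the following standard fact about generators of cones (cf. [10]).

**Lemma 4**: Let $F$ be a set of linear forms on $\mathbb R^d$ with integer coefficients of absolute value at most $\beta\ge1$. Every $z\in\mathbb R^d$ can be written as
$$z=\sum_{j=1}^d\mu_jw_j,\qquad \mu_j>0,\quad w_j\in\mathbb Z^d,\quad \|w_j\|_\infty\le(d\beta)^d,$$
such that $f(w_j)$ is zero or has the sign of $f(z)$ whenever $f\in F$ or $f$ is a coordinate function.

*Proof*: The vectors with this sign property form a pointed polyhedral cone containing $z$. Each extreme ray solves $d-1$ independent equations $f=0$. By Cramer's rule, it has an integer generator with entries of absolute value at most $(d-1)!\,\beta^{d-1}$. By Carathéodory's theorem, $z$ is a positive combination of at most $d$ of these generators. Fill up with zero vectors and give them coefficient $1$. □

**Remark 5**: We call this a decomposition of $z$ along $F$. Let $f$ be as in Lemma 4 and $z'=\sum_j\mu'_jw_j$. If all $\mu'_j>0$, then $f(z')$ has the sign of $f(z)$. If $0\le\mu'\le\mu$, then $f(z')$ lies between $0$ and $f(z)$.

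## 3 Representations with three objectives

Fix a program $(X,C)$ and let $E=\mathrm{Eff}(X,C)$. After scaling rows, the entries of $A$, $b$ and $C$ are integers of absolute value at most some integer $\alpha\ge1$. Set
$$\Delta=(n\alpha)^n,\qquad H=n^2\alpha\Delta .$$

The new program will choose a candidate $x'\in X$ and be rewarded for improving it to a point $x\in X$. This reward makes $x$ efficient. The difficulty is to retain every efficient point, since inefficient candidates earn a larger reward. We will arrange that suitable objective values confine the candidate to a subset of $E$, and that these subsets cover $E$. We first construct the subsets.

**Definition 6** (Improving step, Truncated slack): An improving step is a vector $v\in\mathbb R^n$ with $v_J\in\mathbb Z^J$, $Cv\ge0$ and $Cv\ne0$. Let
$$U=\{y\in\mathbb R^m_{\ge0}\mid Av\le y\text{ for some improving step }v\}.$$
For $x\in X$, the slack is $s(x)=b-Ax$, and the truncated slack $\bar s(x)$ has entries $\min\{s_i(x),H\}$. We put $I(x)=\{i\in[m]\mid s_i(x)\ge H\}$.

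A point $x\in X$ is efficient if and only if $s(x)\notin U$. Moreover, $U$ is closed under increasing coordinates.

**Lemma 7**:
1) For $y\in U$ there is an improving step $v$ with $Av\le y$ and $\|v\|_\infty\le n\Delta$.
2) A point $x\in X$ is efficient if and only if $\bar s(x)\notin U$.

*Proof*:
1) Take an improving step $v'$ with $Av'\le y$, and decompose $v'=\sum_j\mu_jw_j$ along the rows of $A$ and $C$. Then all $Cw_j\ge0$. If some $j$ has $\mu_j\ge1$ and $Cw_j\ne0$, let $v=w_j$. Otherwise let $v=\sum_j(\mu_j-\lfloor\mu_j\rfloor)w_j$, so that $Cv=Cv'$ and $v'-v$ is integral. In both cases $v$ is an improving step with $\|v\|_\infty\le n\Delta$. By Remark 5, $A_iv\le\max\{0,A_iv'\}\le y_i$.
2) The step in 1) satisfies $Av\le H\mathbf 1$. Hence $s(x)\in U$ implies $\bar s(x)\in U$. The converse follows from $\bar s(x)\le s(x)$. □

Because of the continuous variables, there can still be infinitely many truncated slacks. We group them by signs. Set
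$$d=m+k+1,\qquad h=dkH(dk\alpha)^d,\qquad W=((m+1)h)^{m+1}.$$
Let $F_h$ be the finite set of all linear forms on $\mathbb R^{m+1}$ with integer coefficients of absolute value at most $h$.

**Lemma 8**: For $y\in\mathbb R^m_{\ge0}$, the signs of the numbers $f(y,1)$, $f\in F_h$, determine whether $y\in U$.

*Proof*: By Lemma 7.1), $y\in U$ if and only if the system
$$v_J=a,\qquad Av\le y,\qquad -Cv\le0,\qquad -\mathbf 1^\top Cv<0$$
is solvable for some $a\in\mathbb Z^J$ with $\|a\|_\infty\le n\Delta$. Fix $a$ and substitute it. This leaves $d$ inequalities, of which the last is strict. Their matrix $G$ has integer entries of absolute value at most $k\alpha$. Their right-hand side $\gamma(y)$ is affine in $y$, with integer coefficients of absolute value at most $kH$.

By Motzkin's transposition theorem [13], the system is unsolvable if and only if there is a certificate $\xi\ge0$ with $\xi^\top G=0$ and
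$$\xi^\top\gamma(y)<0,\qquad\text{or}\qquad \xi^\top\gamma(y)=0\text{ and }\xi_d>0.$$
Decompose a certificate along the columns of $G$. Then $w_j\ge0$ and $w_j^\top G=0$ for all $j$. Either some $w_j^\top\gamma(y)$ is negative, or all of them vanish and some $w_j$ has a positive last entry. Thus some $w_j$ is a certificate.

It therefore suffices to consider integer certificates $w$ with entries at most $(dk\alpha)^d$. For each such vector, $w^\top\gamma(y)=f(y,1)$ with a fixed $f\in F_h$. □

The next lemma covers $E$ by subsets that each have a short description, namely an index set and a matrix.

**Lemma 9**: For every $x\in E$ there are $V\in\{0,\dots,W\}^{(m+1)\times(m+1)}$ and $\mu\in(0,H]^{m+1}$ with $V\mu=(\bar s(x),1)$ and the following property. If $\mu'\in\mathbb R^{m+1}_{>0}$, $V\mu'=(y',1)$, and $x'\in X$ satisfies $s_i(x')\le y'_i$ for all $i\notin I(x)$, then $x'\in E$.

*Proof*: Decompose $(\bar s(x),1)$ along $F_h$, and let $V$ have the columns $w_j$. They are nonnegative and integral, and $\mu_jw_j\le H\mathbf 1$. Hence $\mu_j\le H$, where we recall that $\mu_j=1$ for zero columns.

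By Remark 5, $(y',1)$ and $(\bar s(x),1)$ have the same signs on $F_h$. Lemmas 7.2) and 8 give $y'\notin U$. Since $H\le h$, we also get $y'_i=H$ for $i\in I(x)$. Therefore $\bar s(x')\le y'$, so $\bar s(x')\notin U$ and $x'\in E$. □

For all other candidates we need a bound on the possible improvement.

**Lemma 10**: Let $x\in E$ and $x',x''\in X$ with $Cx''\ge Cx'$. Then
$$\mathbf 1^\top C(x''-x')\le kH\sum_{i\notin I(x)}s_i(x').$$

*Proof*: Decompose $x''-x'=\sum_j\mu_jw_j$ along the rows of $A$ and $C$. Every $w_j$ with $Cw_j\ne0$ is an improving step. Since $x$ is efficient, some row $i$ has $A_iw_j>s_i(x)$. Assign $j$ to one such row. Then $1\le A_iw_j\le H$, and hence $i\notin I(x)$.

If any index is assigned to row $i$, then $A_iw_j\ge0$ for all $j$ by the sign property. The coefficients $\mu_j$ assigned to $i$ therefore sum to at most $A_i(x''-x')\le s_i(x')$. The claim follows from $\mathbf 1^\top Cw_j\le kH$. □

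It remains to select the index set and the matrix through objective values. We use a cone in which three coordinates control many switches.

**Definition 11** (Switch cone): Let $K_N$ be the set of all $(t,u^+,u^-)\in\mathbb R^3\times\mathbb R^N_{\ge0}\times\mathbb R^N_{\ge0}$ such that, with $a_i=u_i^++u_i^-$,
$$\begin{aligned}
u_1^+-u_1^-&=t_2,\\
u_i^+-u_i^-&=6t_1-3a_{i-1}\qquad(2\le i\le N),\\
t_3&=-9^N(t_1+t_2)-\sum_{i=1}^N9^{N-i}a_i .
\end{aligned}$$
For $\sigma\in\{+,-\}^N$, the violation of $\sigma$ is $o_\sigma(u)=\sum_iu_i^{-\sigma_i}$. In products we read $\sigma_i$ as $\pm1$.

**Lemma 12**: Let $\sigma\in\{+,-\}^N$.
1) There are $\kappa_1,\kappa_2\ge1$ such that $\kappa_1t_1+\kappa_2t_2+t_3+o_\sigma(u)\le0$ on $K_N$, with equality if $o_\sigma(u)=0$.
2) For every positive integer multiple $\lambda$ of $3^N$, there is an integer point of $K_N$ with $t_1=\lambda$, $o_\sigma(u)=0$ and $u_i^{\sigma_i}\ge\lambda$ for all $i$.

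*Proof*:
1) Since $a_i=\sigma_i(u_i^+-u_i^-)+2u_i^{-\sigma_i}$, we have
$$a_1=\sigma_1t_2+2u_1^{-\sigma_1},\qquad a_i+3\sigma_ia_{i-1}=6\sigma_it_1+2u_i^{-\sigma_i}\quad(i\ge2).$$
Define $c_N=1$ and $c_i=9^{N-i}-3\sigma_{i+1}c_{i+1}$. Backward induction gives $\frac12 9^{N-i}\le c_i\le\frac32 9^{N-i}$. Multiply equation $i$ by $c_i$ and add. The left-hand sides sum to $\sum_i9^{N-i}a_i$, so
$$\kappa_1t_1+\kappa_2t_2+t_3=-2\sum_ic_iu_i^{-\sigma_i},$$
where $\kappa_1=9^N+6\sum_{i\ge2}c_i\sigma_i$ and $\kappa_2=9^N+c_1\sigma_1$. The claim follows from $2c_i\ge1$, $6\sum_{i\ge2}c_i\le9^N/8$ and $c_1\le9^N/6$.
2) Put $a_N=\lambda$ and $a_{i-1}=2\lambda-\sigma_ia_i/3$. By backward induction, $a_i$ is a multiple of $3^i$ in $[\lambda,3\lambda]$. Set $u_i^{\sigma_i}=a_i$, $u_i^{-\sigma_i}=0$, $t_1=\lambda$ and $t_2=\sigma_1a_1$. Define $t_3$ by its equation. □

Let $L$ be the number of binary digits of $W$, and let $N=m+(m+1)^2L$. We label the $N$ switches, in any fixed order, by the rows $i\in[m]$ and the triples $(i,j,l)\in[m+1]^2\times\{0,\dots,L-1\}$.

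**Definition 13** (Reduced program): The set $Y$ has variables $x,x'\in X$, a point $(t,u^+,u^-)\in K_N$ with $t\in\mathbb Z^3$, and real variables $\tau,\mu_j,y_i,p_{ijl}$. Its further constraints are
$$Cx\ge Cx',\qquad 0\le\tau\le\tfrac12,\qquad \mu_j\ge\tau\quad(j\in[m+1]),\tag{1}$$
$$s_i(x')\le y_i+u_i^+,\qquad y_i\le H\qquad(i\in[m]),\tag{2}$$
$$0\le p_{ijl}\le u^+_{ijl},\qquad 0\le\mu_j-p_{ijl}\le u^-_{ijl}\qquad(\text{all }i,j,l),\tag{3}$$
$$y_i=\sum_{j,l}2^lp_{ijl}\quad(i\in[m+1]),\qquad y_{m+1}=1.\tag{4}$$
With $\varepsilon=1/(4kH(mH+1))$, the objectives are
$$D_1=t_1,\qquad D_2=t_2+\tau,\qquad D_3=t_3-\tau+\varepsilon\,\mathbf 1^\top C(x-x').$$

The variable $\tau$ handles efficient sets that are not closed. With $t$ fixed, it cannot be lowered to $0$ without worsening $D_2$, however large the reward would be.

**Theorem 14**: The projection of $\mathrm{Eff}(Y,D)$ onto $x$ is $E$. In particular, every efficient set has a representation with three objectives and $2|J|+3$ integer variables.

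*Proof*: "$\subseteq$": Suppose the $x$-part of a point of $Y$ is dominated in $X$. Replacing it by a dominating point preserves feasibility, $D_1$ and $D_2$, and increases $D_3$.

"$\supseteq$": Let $x\in E$, and take $V$ and $\mu$ from Lemma 9. Let $\sigma_i=+$ exactly for $i\in I(x)$. Let $\sigma_{ijl}=+$ exactly if the binary digit of $V_{ij}$ at $2^l$ is $1$. Choose a multiple $\lambda$ of $3^N$ with
$$\lambda\ge\max\{H,\|s(x)\|_\infty\},\tag{5}$$
and take $(t,u^+,u^-)$ from Lemma 12.2). Put $x'=x$, $y=(\bar s(x),1)$ and $\tau=\min\{\frac12,\mu_1,\dots,\mu_{m+1}\}>0$. Put $p_{ijl}=\mu_j$ if $\sigma_{ijl}=+$, and $p_{ijl}=0$ otherwise. By (5), this defines a point $z\in Y$, which we call a witness of $x$.

We show that $z$ is efficient. Let $\hat z\in Y$ satisfy $D\hat z\ge Dz$, and write
$$\delta=\hat t-t\in\mathbb Z^3,\qquad o=o_\sigma(\hat u),\qquad g=\mathbf 1^\top C(\hat x-\hat x').$$
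The first objective gives $\delta_1\ge0$. The second gives $\delta_2\ge-\frac12$, hence $\delta_2\ge0$. Lemma 12.1) holds with equality at $z$, so
$$\delta_1+\delta_2+\delta_3+o\le\kappa_1\delta_1+\kappa_2\delta_2+\delta_3+o\le0.\tag{6}$$
In particular $0\le o\le-\delta_3$. Lemma 10 and (2) give $g\le kH(mH+o)$. If $\delta_3\le-1$, this yields $\varepsilon g\le|\delta_3|/4$ and
$$D_3\hat z-D_3z\le-|\delta_3|+\tfrac12+\tfrac14|\delta_3|<0,$$
which is impossible. Thus $\delta_3=0$, and (6) gives $\delta=0$ and $o=0$.

Now the second objective gives $\hat\tau\ge\tau>0$, so all $\hat\mu_j>0$. Since $o=0$, constraint (3) forces $\hat p_{ijl}=\hat\mu_j$ if $\sigma_{ijl}=+$, and $\hat p_{ijl}=0$ otherwise. Hence $\hat y=V\hat\mu$ by (4). By (2), $s_i(\hat x')\le\hat y_i$ for $i\notin I(x)$. Lemma 9 shows that $\hat x'\in E$, so $g=0$. The third objective now gives $\hat\tau\le\tau$. Therefore $D\hat z=Dz$. □

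**Remark 15**: The proof remains valid if we add constraints or integrality conditions that do not involve the variable $x$, provided every point of $E$ keeps a witness.

**Theorem 16**: Suppose $E$ is bounded. Let $\Delta'=((n+1)(\alpha+H))^{n+1}$ and $\lambda_0=3^N\alpha(1+n\Delta')$. Adding the constraint $t_1=\lambda_0$ to $Y$ and deleting $D_1$ gives a representation of $E$ with two objectives.

*Proof*: Let $x\in E$. Decompose $(x,1)$ along the forms $b_ix_0-A_ix$ and $(b_i-H)x_0-A_ix$ in the variables $(x,x_0)$.

Suppose one of the generators is $(r,0)$ with $r\ne0$. The first forms give $Ar\le0$, and the second give $A_ir\ge0$ for $i\notin I(x)$. For every $a\in\mathbb N$, the point $x+ar$ then lies in $X$ and has the same truncated slack as $x$. It is efficient by Lemma 7.2), which contradicts boundedness.

So every nonzero generator has last coordinate at least $1$. Their coefficients sum to at most $1$, and $\|x\|_\infty\le\Delta'$. Thus $\lambda_0$ satisfies (5) for every $x\in E$. Apply Remarks 15 and 3. □

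**Remark 17**: Pure integer programs can be kept pure in both theorems. If $J=[n]$, then $\bar s(x)$ is integral. Lemma 9 then holds with $\mu=\mathbf 1$ and the matrix whose only nonzero column is $(\bar s(x),1)$. The resulting witness has $\tau=\frac12$ and is otherwise integral. By Remark 15, we may fix $\tau=\frac12$ and require all remaining variables to be integral.

## 4 Minimum representations

We now determine when one, two or three objectives are needed. The answer is stated in terms of bounded parts and integer directions.

**Definition 18** (Base, Monoid, Cell): An open polytope is the relative interior of a nonempty rational polytope; this includes rational points. A base is a finite, possibly empty union of open polytopes. A monoid is the set of nonnegative integer combinations of finitely many integer vectors. A cell is defined like a mixed-integer set, except that strict inequalities are also allowed.

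Coordinate projections map bases to bases and monoids to monoids.

**Theorem 19**: A set is a coordinate projection of a mixed-integer set if and only if it equals $B+M$, where $B$ is a finite union of rational polytopes and $M$ is a monoid.

*Proof*: This is the theorem of Jeroslow and Lowe [7]. □

Statements like the next one are known from quantifier elimination [14] and from [8]. In our setting there is a short direct proof.

**Lemma 20**:
1) Every efficient set is a finite union of cells.
2) Every cell equals $B+M$ for a base $B$ and a monoid $M$.

*Proof*:
1) By Lemma 8, the efficiency of $x\in X$ depends only on the signs of finitely many rational affine functions of $x$.
2) Scale the inequalities of the cell to integers and homogenize them. For a point $x$ of the cell, decompose $(x,1)$ along the resulting forms. The generators come from a fixed finite set. Those with positive last coordinate have coefficient at most $1$. Lower each remaining coefficient by a nonnegative integer so that it lies in $(0,1]$. By Remark 5, we obtain a point of the cell, and it lies in a fixed rational box.

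   Let $B$ be the intersection of the cell with this box. Let $M$ be generated by all $r$ for which $(r,0)$ occurs as a generator. Then the cell is contained in $B+M$. Each such $r$ is integral and satisfies the homogeneous weak inequalities, which gives the reverse inclusion.

   Finally, split $B$ according to the values of its integer variables and the set of tight inequalities. The nonempty parts are finitely many open polytopes. □

With two objectives, the monoids are strongly restricted.

**Lemma 21**: Let $(X,C)$ have two objectives and $m$ inequalities. Then
$$\mathrm{Eff}(X,C)=\bigcup_{i=0}^2\big(B_i+(R_i\cap\mathbb Z^n)\big),$$
where the $B_i$ are bases and the $R_i$ are rational polyhedral cones with $R_0\subseteq R_1\cap R_2$. Each $R_i$ is described by equations and at most $m+1$ inequalities.

*Proof*: By Lemma 20, write $E=\mathrm{Eff}(X,C)=\bigcup_l(Z_l+N_l)$ with finitely many open polytopes $Z_l$ and monoids $N_l$. Let $R=\{r\mid Ar\le0\}$.

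Take $r\in N_l$ and $x\in Z_l$. Then $x+ar\in E$ for all $a\in\mathbb N$, so $r\in R$. No $r'\in R$ dominates $r$. Otherwise we could choose $r'$ rational and $a\ge1$ with $ar'$ integral, and $x+ar'\in X$ would dominate $x+ar$.

Undominated points of $R$ are closed under positive scaling, and two of them with the same first objective value have the same second value. In particular, $C_1r=0$ implies $Cr=0$ for such a point, as we see by comparing $r$ with $2r$. Hence there are $g_1,g_2\in\mathbb Q^2$ such that $Cr\in\mathrm{cone}(g_1)\cup\mathrm{cone}(g_2)$ for all $r\in\bigcup_lN_l$. Put $g_0=0$ and
$$R_i=\{r\in R\mid Cr\in\mathrm{cone}(g_i)\}.$$
Let $B_0$ be the union of all $Z_l$. For $i=1,2$, let $B_i$ be the union of those $Z_l$ for which $N_l$ meets $R_i\setminus R_0$. This gives "$\subseteq$".

For "$\supseteq$", let $Z_l$ be one of the sets forming $B_i$, and take $x\in Z_l$ and $r'\in R_i\cap\mathbb Z^n$. There are $r\in N_l$ and integers $a\ge0$, $a'\ge1$ with $a'Cr'=aCr$. The point $x+a'r'\in X$ has the same objective values as $x+ar\in E$, so it is efficient. If some $x''\in X$ dominated $x+r'$, then $x''+(a'-1)r'\in X$ would dominate $x+a'r'$. Hence $x+r'\in E$. □

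The converse holds for any number of objectives from two on.

**Lemma 22**: Let $q\ge2$ and $S=\bigcup_{i=0}^q(B_i+M_i)\neq\emptyset$, with bases $B_i$ and monoids $M_i\supseteq M_0$. Then $S$ has a representation with $q$ objectives.

*Proof*: We have $S+M_0\subseteq S$. If some $B_i$ is empty, replace it by one rational point of $S$ and replace $M_i$ by $M_0$. List the open polytopes of all the bases as $Z_1,\dots,Z_T$, where $Z_l$ comes from $B_{\theta(l)}$. A feasible solution consists of the following data.

- An index $l\in[T]$, a number $\tau\in[0,\frac12]$, and a convex combination $y$ of the vertices of $\overline{Z_l}$ with all weights at least $\tau$.
- A flag $e\in\{0,1\}$, where $e=1$ requires that $\tau=0$ and that $y$ is the average of these vertices.
- Vectors $r_i\in M_i$ for $0\le i\le q$, written as nonnegative integer combinations of fixed generators. Let $n_i$ be the sum of the coefficients of $r_i$.
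- A vector $\nu\in\mathbb Z^q$ with $\nu_i\ge n_i$ for $i\in[q]$, and with $\nu_{\theta(l)}\ge1$ if $\theta(l)\ne0$.
- The point $x=y+\sum_ir_i$.

Let $\varphi=(l+\tau,\,-l-\tau+e/4,\,0,\dots,0)\in\mathbb R^q$ if $\theta(l)\ne0$. If $\theta(l)=0$, subtract $(T+1)\mathbf 1$ from this vector. The data $y$, $\varphi$ and the indicator vector of $\theta(l)$ range over a finite union of rational polytopes. By Theorem 19, a mixed-integer set models all these conditions. The objectives are
$$D_j=(4T+4)\,(3\nu_j-2\cdot\mathbf 1^\top\nu)+\varphi_j\qquad(j\in[q]).$$
Note that any two values of $\varphi_j$ differ by less than $4T+4$.

Consider an efficient solution. At most one entry of $\nu$ is positive. Otherwise, lower two positive entries by $1$, choose an index with $\theta=0$, and set all $r_i=0$; this increases every objective. If $\theta(l)=0$, then $\nu=0$, since for $\nu_i\ge1$ a change to an index with $\theta=i$ increases every entry of $\varphi$. It follows that $r_i=0$ for $i\notin\{0,\theta(l)\}$.

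Moreover, $\tau=e=0$ is impossible, since setting $e=1$ and moving $y$ to the average would improve the solution. So $y$ has positive weight on every vertex, which means $y\in Z_l$. Therefore $x\in Z_l+M_{\theta(l)}\subseteq S$.

Conversely, let $x=y+r$ with $y\in Z_l$ and $r\in M_{\theta(l)}$. Choose a small $\tau>0$, $e=0$, $r_{\theta(l)}=r$ and all other $r_i=0$. Choose a feasible $\nu$ with $\nu_j=0$ for $j\ne\theta(l)$. Suppose a second solution, marked by hats, is at least as good in every objective.

Put $\delta=\hat\nu-\nu$ and $\rho=\mathbf 1^\top\delta$. Integrality gives $3\delta_j\ge2\rho$ for all $j$. At most one entry of $\delta$ is negative, so its smallest entry is at most $\rho$. Hence $3\rho\ge2\rho$, that is, $\rho\ge0$. Summing over $j$ gives $3\rho\ge2q\rho$, so $\rho=0$ and then $\delta=0$.

Thus $\hat\varphi\ge\varphi$. If $\theta(l)=0$, then $\hat\nu=0$ and so $\theta(\hat l)=0$. In every case we obtain
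$$l+\tau\le\hat l+\hat\tau\le l+\tau+\hat e/4.$$
If $\hat e=1$, then $\hat\tau=0$ and the integer $\hat l$ lies strictly between $l$ and $l+1$, which is impossible. So $\hat e=0$, $\hat l=l$ and $\hat\tau=\tau$. The objective values agree, and our solution is efficient. □

**Theorem 23**: Let $S\subseteq\mathbb R^n$ be nonempty.
1) $S$ has a representation with one objective if and only if $S=B+M$ for a finite union $B$ of rational polytopes and a monoid $M$.
2) $S$ has a representation with two objectives if and only if $S=\bigcup_{i=0}^2(B_i+M_i)$ for bases $B_i$ and monoids with $M_0\subseteq M_1\cap M_2$.
3) $S$ has a representation if and only if it is a finite union of sets $B_i+M_i$ with bases $B_i$ and monoids $M_i$. In this case it has one with three objectives.

*Proof*:
1) An attained optimal value is rational, as we see by fixing the integer variables. So the nonempty efficient sets for one objective are mixed-integer sets. Every mixed-integer set arises from the zero objective. Apply Theorem 19.
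2) The integer points of a rational polyhedral cone form a monoid by Gordan's lemma. Necessity therefore follows from Lemma 21 by projection. Sufficiency is Lemma 22.
3) Necessity follows from Lemma 20. For sufficiency, apply Lemma 22 with $B_0=\emptyset$ and $M_0=\{0\}$, repeating a term if needed. Then apply Theorem 14 and Remark 3. □

**Remark 24**: Theorems 14 and 16 are sharp.

Let $S$ consist of the points of $\mathbb Z^3_{\ge0}$ with at most one nonzero entry. It has a representation by Theorem 23.3). Suppose it had the form in Theorem 23.2). Then $S+M_0\subseteq S$ forces $M_0=\{0\}$. If $B_i\ne\emptyset$, every element of $M_i$ lies on a nonnegative coordinate axis. Since $M_i$ is closed under addition, it lies on a single axis. So the union is unbounded along at most two axes, a contradiction.

For the bounded case, maximize $(\tau,e-\tau)$ subject to $e\in\{0,1\}$ and $0\le\tau\le1-e$. The efficient points $(\tau,e)$ are $(0,1)$ and all $(\tau,0)$ with $0<\tau\le1$. This set is bounded and not closed, so it needs two objectives by Theorem 23.1).

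The same description applies to bilevel programs. Given mixed-integer sets $X,X'$ in variables $(x,y)$ and a rational vector $c$, the associated bilevel set consists of all $(x,y)\in X\cap X'$ such that $y$ maximizes $c^\top y'$ subject to $(x,y')\in X$.

**Corollary 25**: The coordinate projections of bilevel sets are exactly the finite unions of sets $B+M$ with bases $B$ and monoids $M$.

*Proof*: Following Fülöp [15], take as objectives the coordinates of $x$, their negative sum, and $c^\top y$. The efficient points of $X$ are then the pairs in which $y$ is optimal for $x$. By Lemma 20.1), their intersection with $X'$ is a finite union of cells. Apply Lemma 20.2) and project.

Conversely, any efficient set $\mathrm{Eff}(X,C)$ is the projection onto $y$ of the bilevel set with constraints $x,y\in X$, $Cy\ge Cx$ and objective $\mathbf 1^\top Cy$. Apply Theorem 23.3); the empty set is trivial. □

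## 5 Algorithms

**Algorithm 26**: The following polynomial-time procedure returns a representation of $\mathrm{Eff}(X,C)$ with three objectives. If the input includes the promise that $\mathrm{Eff}(X,C)$ is bounded, it returns one with two objectives.

```
1: function REDUCE-OBJECTIVES(A, b, J, C, bounded)
2:     scale the rows of (A | b) and C to integers
3:     compute α, H, h, W, L, N and ε as in Section 3
4:     (Y, D) ← the program of Definition 13
5:     if bounded then
6:         add t₁ = λ₀ to Y and delete D₁
7:     return (Y, D)
```

*Proof*: Correctness: Scaling rows by positive numbers changes neither feasibility nor domination. The output is a representation by Theorem 14, or by Theorem 16 if Line 6 is executed.

Runtime: After Line 2, $\log\alpha$ is polynomial in the input length. By their definitions, so are $\log H$, $\log h$ and $\log W$, and hence $L$ and $N$. The output has $O(n+k+N)$ variables and constraints. All coefficients, including $9^N$, $\varepsilon$ and $\lambda_0$, have polynomial encoding length and are given by explicit formulas. □

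No algorithm with output of polynomial size can always return a minimum representation. To see this, let
$$S_d=\mathrm{cone}\{(1,vv^\top)\mid v\in\{0,1\}^d\}\subseteq\mathbb R^{1+d^2}.$$
We use the theorem of Kaibel and Weltge [16] that every linear system whose solution set projects onto $\mathrm{conv}\{vv^\top\mid v\in\{0,1\}^d\}$ has at least $1.5^d$ inequalities, not counting equations.

**Theorem 27**: The cone $S_d$ has a representation with one objective, and a representation with three objectives whose size is polynomial in $d$. Every representation with at most two objectives has at least $1.5^d/3-1$ inequalities.

*Proof*: Since $S_d$ is a rational polyhedron, it is represented by itself with the zero objective.

For the second claim, take nonnegative variables $u^\pm\in\mathbb R^d$, $\mu\in\mathbb R$ and $x\in\mathbb R^{d\times d}$ with
$$x_{ij}\le\min\{\mu,u_i^+,u_j^+\},\qquad \mu-x_{ij}\le u_i^-+u_j^- .$$
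Use the $2d$ objectives $u_i^+-2u_i^-$ and $u_i^--2u_i^+$. Every nonnegative $u$ is feasible with $\mu=0$ and $x=0$.

If $u_i^+$ and $u_i^-$ are both positive, lowering them equally is an improvement. If $u_i^-=0$, the pair maximizes twice its first objective plus its second, and the case $u_i^+=0$ is symmetric. So a feasible point is efficient exactly if $u_i^+u_i^-=0$ for all $i$.

At such a point $x=\mu vv^\top$, where $v$ indicates the support of $u^+$. Every point $\mu(1,vv^\top)$ occurs, with $u^+=\mu v$ and $u^-=\mu(\mathbf 1-v)$. By Carathéodory's theorem, summing the vectors $(\mu,x)$ of $d^2+1$ independent copies gives a representation of $S_d$ of polynomial size. Apply Algorithm 26.

For the lower bound, apply Lemma 21 to a representation with two objectives and $m$ inequalities. Let $S'$ be the sum of the cones $\pi(R_i)$ with $B_i\ne\emptyset$. For these $i$, the integer points of $R_i$ project to recession directions of $S_d$. Hence $S'\subseteq S_d$. Also, $S_d$ lies within bounded distance of the closed cone $S'$, so scaling gives $S_d=S'$.

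Thus $S_d$ is the projection of a linear system with at most $3(m+1)$ inequalities. Fixing its first coordinate to $1$ gives $3(m+1)\ge1.5^d$. □
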